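# Estimating a Transition Point by Certified Extrapolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether small systems suffice to locate a zero-temperature first-order transition on typical instances, when the learner must remain correct on every instance. The setting is the three-level cubic-lattice model of Cai and Li. There, at inverse temperature $\beta=512/\varepsilon$, error $\varepsilon$ costs $\Theta(\varepsilon^{-3})$ spins in the worst case. Capping side lengths at $1/(16\varepsilon)$ raises the cost to $\exp(\Omega(1/\varepsilon))$ copies.

We determine, up to logarithmic factors, the cost of almost every interaction in a ball around a classical ferromagnet. For $\beta\ge C\log(1/\varepsilon)$ and side cap $R\ge C\log^4(1/\varepsilon)$, the optimal number of copies is $\widetilde\Theta(1+(\beta\varepsilon R^3)^{-2})$. Without a cap, the optimal number of spins is $\widetilde\Theta(1+(\beta\varepsilon)^{-1})$. Both are polylogarithmic at $\beta=512/\varepsilon$. Every diagonal interaction in the same ball remains subject to both worst-case lower bounds.

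A space-time contour expansion shows that the transition point of a finite cube is exponentially close to an analytic function of the inverse side length. Polynomial extrapolation then removes the boundary shift. Quantum fluctuations in cubes of side two and three certify that the extrapolation is valid.

## 1 Introduction

We study whether finite-size extrapolation can be made into a learner with a uniform guarantee. The apparent transition of a cube of side $L$ is typically displaced by order $1/L$ [3, Theorem A]. The usual remedy is to observe several sizes and fit a polynomial in $1/L$. Cai and Li [1, Theorems 3.1–3.2] show that no use of small cubes is efficient on every instance, because the boundary can conceal a competing phase. Their bounds are minimax. We ask what an individual instance costs when the learner has to exclude concealed phases from its own observations.

### 1.1 The learning problem

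An unknown translation-invariant interaction acts on the sites and edges of a cubic lattice of three-level spins. A known field $\phi$ drives a first-order ground-state transition at $\theta$. The learner adaptively requests equilibrium states at inverse temperature $\beta\le\infty$, choosing the field and a side length $L\le R$. It may process the copies jointly.

The estimate must be within $\varepsilon$ of $\theta$ with probability $9/10$ on the whole model class. We evaluate the expected numbers of copies and spins separately on each instance.

### 1.2 Results and their significance

We consider a ball $\mathcal U$ in the full space of interactions, centred at a classical ferromagnet. It can be placed arbitrarily close to the hard instance of [1]. Suppose $\beta\ge C\log(1/\varepsilon)$ and $R\ge C\log^4(1/\varepsilon)$. For almost every interaction in $\mathcal U$, the optimal copy and spin counts are, up to powers of $\log(1/\varepsilon)$,

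$$
n_*=1+\frac1{(\beta\varepsilon R^3)^2},\qquad
v_*=1+\frac1{\beta\varepsilon}+\frac1{\beta^2\varepsilon^2R^3}. \tag{1}
$$

One learner attains both counts, and it is not told that the instance lies in $\mathcal U$ (Theorem 3.1). Diagonal interactions behave differently (Theorem 3.2). At $\beta=512/\varepsilon$ the comparison is as follows.

| Instance | Copies with $L\le1/(16\varepsilon)$ | Spins without a cap |
|---|---|---|
| Worst case [1] | $e^{\Omega(1/\varepsilon)}$ | $\Theta(\varepsilon^{-3})$ |
| Every diagonal $u\in\mathcal U$ | $e^{\Omega(1/\varepsilon)}$ | $\Theta(\varepsilon^{-3})$ |
| Almost every $u\in\mathcal U$ | $\log^{O(1)}(1/\varepsilon)$ | $\log^{O(1)}(1/\varepsilon)$ |

The last column also holds for ground states. Thus an arbitrarily small quantum perturbation changes the cost of an instance from polynomial or exponential to polylogarithmic.

We also give an explicit formula that recovers $\theta$ to within $e^{-n}$ from the apparent transitions at sides $n,\dots,2n$ (Theorem 3.3). It holds throughout $\mathcal U$, including the diagonal instances. Their cost therefore comes entirely from the need to justify the extrapolation.

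### 1.3 Technical overview

**Analytic finite-size shifts.** The extrapolation order grows with the accuracy, so a fixed-order expansion in $1/L$ is insufficient. Free energies need not be analytic at a first-order transition [7]. We therefore retain space-time contours only up to width $k$, and control them in a complex field disc of radius proportional to $1/k$. The two truncated phase energies are cubic polynomials in $1/L$ with analytic coefficients. Their crossing is analytic in $1/L$, and wider contours contribute an exponentially small error.

**Certification.** Every equilibrium state commutes with its Hamiltonian. For generic interactions in $\mathcal U$, this linear condition on eighteen fixed states determines the local terms up to scalars. Tomography at an accuracy independent of $\varepsilon$ then certifies that the contour expansion applies.

**Lower bounds.** Translating the field gives the bounds matching (1). A diagonal instance leaves one local level almost unoccupied. We use that level to build a second instance with a concealed phase.

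### 1.4 Related work

Borgs and Kotecký [2] obtain exponentially accurate transition estimates for classical systems with periodic boundaries. For free boundaries they prove a two-phase formula with six-times differentiable free energies [3, Theorem 3.1], and observe that their method yields an asymptotic series in $1/L$. They also note that the exponentially accurate periodic estimates acquire a $1/L$ shift [3, Remark (iv) after Theorem A]. We follow their division into bulk and boundary contributions, and obtain the analytic control needed to restore exponential accuracy.

Space-time contours for quantum perturbations are developed by Borgs, Kotecký and Ueltschi [4] and by Datta, Fernández and Fröhlich [5]. Treating a first-order transition scale by scale appears in Gawędzki, Kotecký and Kupiainen [6]. Campostrini, Nespolo, Pelissetto and Vicari [8] give a scaling theory for first-order quantum transitions. Iyer, Srednicki and Rigol [9] study the removal of finite-size errors in unordered phases.

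Low, Kliuchnikov and Wiebe [10] use well-conditioned extrapolation weights in Hamiltonian simulation. Harley and Christandl [11, Corollary 2.4] extrapolate approximately analytic observables within a phase. Our extrapolation variable is the inverse system size, at phase coexistence.

Qi and Ranard [12, Section 2.3] deduce generic recoverability of a Hamiltonian from one example. Bairey, Arad and Lindner [13] use commutator constraints for recovery, and Chen, Cotler and Huang [14] prove generic identifiability from a local probe. Our certificate uses the ideas of [12, 13], with an explicit example for the present class.

Abiuso, Sekatski, Calsamiglia and Perarnau-Llobet [15, Eq. (13) and Section VI] show that thermal Fisher information is at most quadratic in the volume, and that a known ferromagnet attains this order. Equation (1) attains that sensitivity for a thermodynamic quantity with unknown interaction. Farajollahpour [16] gives instance-dependent lower bounds for coefficient learning. Liu, Preskill and Huang [17, Theorem 2] certify phase diagrams from a Hamiltonian description and reference states.

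## 2 The Estimation Problem

### 2.1 Interactions and learners

Let $\Lambda_L=\{1,\dots,L\}^3$. The local basis is $\mathsf A,\mathsf B,\mathsf C$, and we put $P=\operatorname{diag}(0,1,1)$ and $\kappa=1/16$. An interaction $u=(h_0,h_1,h_2,h_3)$ consists of a Hermitian on-site term and one Hermitian edge term for each direction. Its norm is $\|u\|=\max_i\|h_i\|$. Write $K_{u,L}$ for the sum of these terms over the sites and internal edges of $\Lambda_L$. The Hamiltonian is

$$
H_{u,L}(\phi)=K_{u,L}-\phi M_L+\kappa\sum_x n_{\rm ext}(x)|\mathsf C\rangle\langle\mathsf C|_x,
\qquad M_L=\sum_xP_x,
$$

where $n_{\rm ext}(x)$ is the number of lattice edges leaving the cube at $x$.

Let $\rho^\beta_{u,L}(\phi)$ be the Gibbs state, or the normalized ground-space projector when $\beta=\infty$. Put $m^\beta_{u,L}=L^{-3}\operatorname{tr}(\rho^\beta_{u,L}M_L)$. The free energy per site is concave in $\phi$ with supergradient $-m^\beta_{u,L}$. In particular, $m^\beta_{u,L}$ is nondecreasing.

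**Definition 2.1 (The class $\mathcal C$).** An interaction with $\|u\|\le1$ belongs to $\mathcal C$ if some $\theta_u\in[1/4,3/4]$ satisfies

$$
\limsup_{L\to\infty} m^\infty_{u,L}(\phi)\le\tfrac14\quad(\phi<\theta_u),\qquad
\liminf_{L\to\infty} m^\infty_{u,L}(\phi)\ge\tfrac34\quad(\phi>\theta_u).
$$

This is the class $\mathcal C_*$ of [1], without the requirements that entries be algebraic and that these limits exist.

A query specifies a dyadic $\phi\in[0,1]$ and a side $L$, and receives a fresh copy of $\rho^\beta_{u,L}(\phi)$. Queries are chosen classically. Quantum memory and joint measurements are allowed. We write $N$ for the number of copies and $V$ for the sum of their volumes.

A learner is *correct* if, for every $u\in\mathcal C$, it halts almost surely and has error at most $\varepsilon$ with probability at least $9/10$. Throughout, $\varepsilon\le1/16$, finite input parameters are rational, and $1/\infty=0$.

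For rational $0<\mu\le\kappa$, let $u_\mu$ be the ferromagnet

$$
h_0=\operatorname{diag}(0,\tfrac12,\tfrac12+\mu),\qquad
h_i=\kappa\Big(I-\sum_{\sigma}|\sigma\sigma\rangle\langle\sigma\sigma|\Big).
$$

Its limit at $\mu=0$ is the hard instance of [1]. We fix $\mu$ and set

$$\mathcal U=\{u:\|u-u_\mu\|<\lambda\},$$

where $\lambda>0$ is a sufficiently small rational depending on $\mu$.

### 2.2 Two facts from earlier work

**Fallback learners.** For $512/\varepsilon\le\beta\le\infty$ there is a learner with failure probability $1/30$ and $V=O(\varepsilon^{-3})$ [1, Theorems 5.1 and A.2]. For every finite $\beta$ there is one with the same failure probability, $L\le2$, and a known deterministic bound on $V$ [1, Theorem 6.3]. The proofs use the promise only through the slopes of the limiting energy, so they apply to $\mathcal C$.

**The hybrid inequality.** Let $u,u'\in\mathcal C$ satisfy $|\theta_u-\theta_{u'}|>2\varepsilon$. If $d(Q)$ bounds the trace distance between their answers to a query $Q$, every correct learner obeys

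$$
\mathbb E_u\sum_{i=1}^N d(Q_i)\ge\frac45. \tag{2}
$$

This is established in the proof of [1, Lemma 5.3].

## 3 Generic Instances and Sample Complexity

Constants in this section depend only on $\mu$. Call $(\varepsilon,\beta,R)$ *admissible* if

$$C_0\log(1/\varepsilon)\le\beta\le\infty,\qquad C_0\log^4(1/\varepsilon)\le R\le\infty,$$

and $R=\infty$ when $\beta=\infty$. Here $C_0$ is a sufficiently large constant. We omit caps for ground states because a small cap leaves no correct learner.

**Theorem 3.1 (Almost every instance).** *The ball $\mathcal U$ is contained in $\mathcal C$. There is a relatively closed set $\mathcal Z\subset\mathcal U$ of Lebesgue measure zero such that the following hold for every admissible triple.*

1. *Every correct learner with $L\le R$ satisfies $\mathbb E_u[N]\ge cn_*$ and $\mathbb E_u[V]\ge cv_*$ on every $u\in\mathcal U$.*
2. *There is a correct learner with $L\le R$ satisfying*
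$$\mathbb E_u[N]\le Cn_*\log^{15}\frac1\varepsilon,\qquad \mathbb E_u[V]\le Cv_*\log^{15}\frac1\varepsilon$$
*whenever $u\in\mathcal U\setminus\mathcal Z$ and $\varepsilon\le\varepsilon_u$. The threshold $\varepsilon_u>0$ is independent of $\beta$ and $R$.*
3. *If $\beta\ge512/\varepsilon$ and $R=\infty$, the same learner uses $O(\varepsilon^{-3})$ spins on every instance of $\mathcal C$.*

**Theorem 3.2 (Diagonal instances).** *Let $u\in\mathcal U$ have diagonal local terms, and let $\beta\ge C_0\log(1/\varepsilon)$. Every correct learner satisfies $\mathbb E_u[V]\ge c\varepsilon^{-3}$. If it is restricted to $L\le\kappa/\varepsilon$, then $\mathbb E_u[N]\ge\frac45e^{\mu\beta/4}$.*

Section 7 proves the upper bounds and Section 8 the lower bounds. The inclusion $\mathcal U\subset\mathcal C$ is part of Proposition 3.4 below.

Define the apparent transition of a cube by $\theta_{u,L}=\sup\{\phi\in[0,1]:m^\beta_{u,L}(\phi)\le1/2\}$.

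**Theorem 3.3 (Extrapolation formula).** *For every $u\in\mathcal U$, every positive multiple $n$ of four, and $C_0n\le\beta\le\infty$,*

$$
\left|\theta_u-\sum_{j=0}^n\frac{(-1)^{n-j}(n+j)^n}{j!\,(n-j)!}\,\theta_{u,n+j}\right|\le e^{-n}.
$$

The formula and the learner both rest on the following statement, proved in Sections 4 and 5.

**Proposition 3.4 (Analytic finite-size shift).** *Every $u\in\mathcal U$ belongs to $\mathcal C$, with $|\theta_u-1/2|\le1/16$. There are constants $t_0,c>0$ with the following property. Let $u\in\mathcal U$, let $k\ge1$ be an integer, and let $4t_0k\le\beta\le\infty$. Put $\xi=e^{-20k}$. Then there is an analytic function $\Theta$ on $|s|\le10/k$ such that:*

1. *$\Theta$ is real for real $s$, $|\Theta-1/2|\le1/4$, and $|\Theta(0)-\theta_u|\le\xi$;*
2. *if $4k\le L\le e^{10k}$ and $y=\phi-\Theta(1/L)$ satisfies $|y|\ge\xi$, then*
$$
\operatorname{sign}(y)\big(m^\beta_{u,L}(\phi)-\tfrac12\big)\ge c\min\{1,\beta L^3|y|\}. \tag{3}
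$$

Cauchy's estimates show that the Taylor polynomial $\Theta_n$ of degree $n$ satisfies

$$
|\Theta(s)-\Theta_n(s)|\le 40^{-n}/39\qquad\text{for }|s|\le1/(4k). \tag{4}
$$

*Proof of Theorem 3.3.* Take $k=n/4$. By (3), $|\theta_{u,L}-\Theta(1/L)|\le e^{-5n}$ for $n\le L\le2n$. The polynomial $L^n\Theta_n(1/L)$ has coefficient $\Theta(0)$ at degree $n$. Taking its $n$th finite difference shows that the displayed weights send the values $\Theta_n(1/(n+j))$ to $\Theta(0)$. Their absolute sum is at most $(2n)^n2^n/n!\le(4e)^n$. The error is therefore at most

$$(4e)^n\big(40^{-n}/39+e^{-5n}\big)+e^{-5n}\le e^{-n}.\qquad\square$$

## 4 Contours in a Finite Cube

We choose constants in the following order: a small absolute $\eta>0$, a large $\tau$, a large $t_0\ge4$, and a small $\lambda$. In this section and the next, constants in $O(\cdot)$ are absolute and independent of these choices.

Fix $u\in\mathcal U$ and $t\in[t_0,2t_0]$. Write

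$$H_{u,L}(\phi)=E+(\tfrac12-\phi)M_L+\sum_eY_e.$$

Here $e$ ranges over sites and edges, and $\|Y_e\|<\lambda$. The diagonal operator $E$ charges $\kappa$ for each disagreeing edge and $\mu+\kappa n_{\rm ext}(x)$ for each $\mathsf C$ site. For an integer $T\ge4$ and complex $|z|\le1$, put

$$Z(z)=\operatorname{tr}\exp\Big[-T\Big(tE+zM_L+t\sum_eY_e\Big)\Big].$$

At $z=t(1/2-\phi)$ this is the partition function with $\beta=tT$.

### 4.1 The space-time representation

The Dyson series expresses $Z$ as an integral over *histories*. A history has finitely many marks $(e,r)$ with $r\in\mathbb R/T\mathbb Z$. It also has a periodic path $\omega(r)$ of basis configurations, which changes only at a mark and only on its support $e$. Its weight is

$$
\prod_{(e,r)}\big(-t\langle\omega(r+)|Y_e|\omega(r-)\rangle\big)\,
\exp\Big[-\int_0^T(tE+zM_L)(\omega(r))\,dr\Big].
$$

The *cell* $(x,j)\in\mathbb T=\Lambda_L\times\mathbb Z_T$ represents site $x$ during $[j,j+1)$. Two cells *touch* if their $\ell^\infty$ distance is at most one. Connectivity always refers to touching.

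Give a cell the label $\sigma\in\{\mathsf A,\mathsf B\}$ if every cell touching it, including itself, is unmarked and has value $\sigma$. The remaining cells are *bad*. A *pattern* is any assignment of $\mathsf A$, $\mathsf B$ or bad to the cells in which opposite labels never touch. A *contour* $\gamma$ is a component of bad cells, together with the labels of the other cells touching it. Its size $|\gamma|$ counts its bad cells.

**Lemma 4.1 (Contour weights).** *The histories with a given pattern have total weight*

$$e^{-z\,\#\{\mathsf B\text{-labelled cells}\}}\prod_\gamma\psi(\gamma).$$

*Each $\psi(\gamma)$ is analytic in $z$. It depends on the position of $\gamma$ only through the set of faces of the cube that $\gamma$ meets. Moreover, $|\psi(\gamma)|\le e^{-\tau|\gamma|}$.*

*Proof.* A labelled cell prescribes the history on every cell touching it. Each mark and each nonzero term of $E$ lies within a single contour. The condition that a cell be bad involves only its own contour and the adjacent labels. Hence the integral factorizes. A contour's factor depends on the boundary only when one of its cells has an exterior neighbour.

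Call a cell *defective* if it is marked, has constant value $\mathsf C$, or is unmarked and disagrees with an unmarked spatial nearest neighbour. Defective cells are bad, and every bad cell touches one. Thus $\gamma$ has at least $|\gamma|/81$ defective cells. Each unmarked one accounts for at least $t\mu/2$ in $\int tE$, and a mark occupies at most two cells. On $\gamma$ we obtain

$$\int tE+t\mu\,\#\{\text{marks}\}\ge t\mu|\gamma|/162.$$

There are at most $3^{|\gamma|}$ choices of initial cell values. A mark has at most $4|\gamma|$ choices of support and time layer, and at most nine outcomes. Integrating over all marks gives

$$|\psi(\gamma)|\le\big[3\exp(1-t\mu/162+36t\lambda e^{t\mu})\big]^{|\gamma|}.$$

Choose $t_0$ large and then $\lambda$ small. $\square$

The *width* of a contour is the longest side, counted in cells, of a smallest box containing it. It is at most $|\gamma|$. Whenever we consider widths up to $k$, we assume $L,T\ge4k$. The complement of the bounding box is then connected. The component of $\mathbb T\setminus\gamma$ containing it is the *exterior*, and the other components form $\operatorname{Int}\gamma$.

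**Lemma 4.2 (Geometry of a contour).** *Let $\gamma$ have width $k$.*

1. *In each component of $\mathbb T\setminus\gamma$, the cells touching $\gamma$ have a common label.*
2. *Each hyperplane $x_i=a$ contains at most $|\gamma|$ cells of $\operatorname{Int}\gamma$, and $|\operatorname{Int}\gamma|\le k|\gamma|$.*
3. *Every contour in $\operatorname{Int}\gamma$ has width less than $k$.*

*Proof.* For part 1 we use the argument of Timár [20]. Cut the time circle away from $\gamma$. This preserves the complementary components. In the resulting box, triangles generate the cycle space of the touching graph.

Consider the edges from $\gamma$ to the $\mathsf A$-labelled cells of one component. Every triangle contains an even number of them. If both labels occurred in that component next to $\gamma$, a cycle through $\gamma$ and the component would contain exactly one, a contradiction.

Every coordinate line through an interior cell leaves the bounding box, so it meets $\gamma$. This gives part 2. In each direction, at least one extreme layer of the bounding box borders its complement. That layer has no interior cells, which gives part 3. $\square$

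### 4.2 Small contours

Put $\chi_{\mathsf A}=0$ and $\chi_{\mathsf B}=1$. For $W\subset\mathbb T$, let $\partial W$ be the set of its cells that touch $\mathbb T\setminus W$. Define

$$Z^k_\sigma(W)=e^{-\chi_\sigma z|W|}\sum\prod_\gamma w(\gamma).$$

The sum is over families of mutually non-touching contours in $W\setminus\partial W$ with exterior label $\sigma$ and width at most $k$. The weights are defined recursively. If $\gamma$ has width $k$ and exterior label $\sigma$, let $I$ be the union of its interior components with the opposite label $\bar\sigma$, and set

$$
w(\gamma)=\psi(\gamma)\,e^{\chi_\sigma z|\gamma|}\,\frac{Z^{k-1}_{\bar\sigma}(I)}{Z^{k-1}_\sigma(I)}. \tag{5}
$$

Lemma 4.3 will show that the denominators do not vanish on the discs we use.

This is the Pirogov–Sinai resummation [19, Chapter 7]. Group a family by its outermost contours. The sum inside each one cancels the denominator of (5) and restores the prescribed interior label. By induction on $k$, the quantity $Z^k_\sigma(W)$ is the total weight of the patterns obtained by inserting contours of width at most $k$ into the background $\sigma$. This holds whenever $W$ contains the interiors of the contours being counted.

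A contour of width greater than $k$ cannot lie inside one of width at most $k$. Erasing the latter contours and their interiors therefore gives

$$
Z=\sum_\Gamma\ \prod_{\gamma\in\Gamma}\psi(\gamma)\;Z^k_{\mathsf A}(W_{\mathsf A})\,Z^k_{\mathsf B}(W_{\mathsf B}). \tag{6}
$$

Here $\Gamma$ ranges over patterns all of whose contours have width greater than $k$, and $W_\sigma$ is the region labelled $\sigma$. The two constant patterns are included.

We use the cluster expansion [18; 19, Chapter 5] in the following form. There are at most $e^{O(j)}$ contours of size $j$ through a given cell. Suppose $|w(\gamma)|\le e^{-\tau|\gamma|/2}$ for widths up to $k$, with $\tau$ large in terms of $\eta$. Then

$$
\log Z^k_\sigma(W)=-\chi_\sigma z|W|+\sum_{X\subset W\setminus\partial W}\Phi_\sigma(X),
\qquad
\sum_{X\ni v}|\Phi_\sigma(X)|\,\eta^{-\|X\|}\le1. \tag{7}
$$

A cluster $X$ is a multiset of these contours with connected union, and $\|X\|$ is the sum of their sizes. Its weight $\Phi_\sigma(X)$ is the product of their weights times a real combinatorial coefficient.

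Write $|X|$ for the number of cells in the union, and define

$$f^k_\sigma(v)=\chi_\sigma z-\sum_{X\ni v,\ \|X\|\le k}\frac{\Phi_\sigma(X)}{|X|}.$$

A cluster that meets $W$ without lying in $W\setminus\partial W$ must meet $\partial W$. Thus (7) implies

$$
\Big|\log Z^k_\sigma(W)+\sum_{v\in W}f^k_\sigma(v)\Big|\le\eta^{k+1}|W|+\eta|\partial W|. \tag{8}
$$

The *depth* of $v=(x,j)$ is $d(v)=\min_i\min\{x_i,L+1-x_i\}$. For $d(v)>k$, the function $f^k_\sigma(v)$ has a bulk value $f^k_\sigma$, independent of $v$, $L$ and $T$. Put $g_k=f^k_{\mathsf B}-f^k_{\mathsf A}$, with $g_0(z)=z$. Clusters through $v$ of size less than $d(v)$ meet no face, so

$$
|f^k_{\mathsf B}(v)-f^k_{\mathsf A}(v)|\le|g_k|+4\eta^{d(v)}. \tag{9}
$$

Time reversal conjugates the weights when $z$ is real. All the functions $f^k_\sigma(v)$ are therefore real for real $z$.

**Lemma 4.3 (Nested field discs).** *There are real numbers $\zeta_1=0,\zeta_2,\dots$ with $|\zeta_{k+1}-\zeta_k|\le4\eta^k$ and $g_k(\zeta_{k+1})=0$, with the following properties. On $D_k=\{|z-\zeta_k|\le1/k\}$, the weights of contours of width at most $k$ are analytic and satisfy $|w(\gamma)|\le e^{-\tau|\gamma|/2}$. On the concentric disc $D_k'$ of radius $1/k-1/(4k^2)$,*

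$$|(f^k_\sigma)'-\chi_\sigma|\le5\eta. \tag{10}$$

*Furthermore, $D_{k+1}\subset D'_k$.*

*Proof.* Assume the assertions through $k-1$. On $D_k$ we have $|g_{k-1}|\le2/k$, and this also holds for $k=1$. Consider a contour of width $k$ in (5). By (8), (9), Lemma 4.2 and $|\partial I|\le81|\gamma|$,

$$
\begin{aligned}
\big|\log Z^{k-1}_{\bar\sigma}(I)-\log Z^{k-1}_\sigma(I)\big|
&\le(2/k+2\eta^k)|I|+4\sum_{v\in I}\eta^{d(v)}+2\eta|\partial I|\\
&\le(2+O(\eta))|\gamma|.
\end{aligned}
$$

For the middle sum, cells of a given depth lie in six hyperplanes. Hence $|w(\gamma)|\le e^{-(\tau-4)|\gamma|}$, and (7) applies at width $k$.

Clusters with $\|X\|=j$ contribute to $f^k_\sigma$ an analytic function bounded by $\eta^j$ on $D_j$. Its derivative is at most $4j^2\eta^j$ on $D_j'\supset D_k'$. Summing over $j$ proves (10).

Finally, $|g_k(\zeta_k)|\le2\eta^k$, and $g_k'\ge1/2$ on the real diameter of $D_k'$. This gives a real zero $\zeta_{k+1}$ within $4\eta^k$ of $\zeta_k$. The inclusion follows from $4\eta^k\le1/(4k^2)$. $\square$

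Let $\zeta=\lim_k\zeta_k$. Then $|\zeta-\zeta_k|\le5\eta^k$ and $|g_k(\zeta)|\le\eta^k$. The disc

$$\Delta_k=\{|z-\zeta|\le1/(2k)\}$$

lies in $D_k'$, at distance at least $1/(4k)$ from the boundary of $D_k$.

## 5 Finite-Size Transition Points

### 5.1 Two phase energies

Group the clusters with $\|X\|\le k$ into *types*: translates that meet the same faces. All clusters of one type have equal weight. If the bounding box has spatial sides $b_1,b_2,b_3$, the type has $T\prod_i(L-b_i-1)$ placements. The product runs over the directions in which it meets no face.

For each set of faces, all types with $\|X\|=j$ have representatives meeting a fixed set of $j^3$ cells. By (7), their total absolute weight is $O(j^3\eta^j)$. Expanding the products gives

$$
\sum_{v\in\mathbb T}f^k_\sigma(v)=TL^3p_\sigma(1/L,z),\qquad
p_\sigma(s,z)=f^k_\sigma(z)+\sum_{i=1}^3s^ia_{\sigma,i}(z). \tag{11}
$$

The coefficients $a_{\sigma,i}$ are independent of $L$ and $T$. They are analytic and $O(\eta)$ on $D_k$, and real for real $z$. Their derivatives are $O(k\eta)$ on $\Delta_k$. Writing a prime for $\partial_z$, we obtain

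$$
p_\sigma'(s,z)=\chi_\sigma+O(\eta)\qquad\text{for }|s|\le10/k,\ z\in\Delta_k. \tag{12}
$$

**Lemma 5.1 (Two-phase formula).** *Let $L,T\ge4k$ and $TL^3\le\eta^{-k/2}$. For real $z$ with $|z-\zeta|\le1/L$,*

$$Z(z)=\big(1+O(\eta^{k/2})\big)\sum_{\sigma\in\{\mathsf A,\mathsf B\}}e^{-TL^3p_\sigma(1/L,z)}.$$

*Proof.* By (8) and (11), the two constant patterns in (6) give the displayed expression. It remains to bound the other patterns.

We first record two counting facts. Let $U\subset\Lambda_L$ have at most $L^3/2$ sites, and let $b$ edges join it to $\Lambda_L\setminus U$. Connect each ordered pair of sites by changing coordinates in order. An edge lies on at most $L^4/2$ of these paths, so $|U|\le Lb$. Also, a coordinate line meeting $U$ either lies in $U$ or contains one of the $b$ edges. Hence every coordinate plane contains at most $|U|/L+b\le2b$ sites of $U$.

Now fix a pattern $\Gamma$, with $|\Gamma|$ bad cells in total and $n_j$ in time layer $j$. In that layer, let $U$ be the smaller of the two labelled regions. Every edge leaving $U$ ends at a bad cell, so $b\le6n_j$. Since $|g_k(z)|\le3/L$, inequality (9) gives

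$$\sum_{v\in U}|f^k_{\mathsf B}(v)-f^k_{\mathsf A}(v)|\le3b+O(\eta)b\le24n_j.$$

Compare the layer with one carrying the other label everywhere. Using $|f^k_\sigma(v)|\le2$ on bad cells and summing over layers yields

$$\sum_\sigma\sum_{v\in W_\sigma}f^k_\sigma(v)\ge TL^3\min_\sigma p_\sigma-26|\Gamma|.$$

By (8), the term of $\Gamma$ in (6) has absolute value at most

$$2e^{-(\tau-27)|\Gamma|}e^{-TL^3\min_\sigma p_\sigma}.$$

A nonconstant pattern is determined by its contours, each of which has size greater than $k$. For large $\tau$, the sum of $e^{-(\tau-27)|\Gamma|}$ over these patterns is at most $\exp(TL^3\eta^k)-1=O(\eta^{k/2})$. $\square$

### 5.2 The analytic crossing

*Proof of Proposition 3.4.* For finite $\beta$, put $T=\lfloor\beta/t_0\rfloor\ge4k$ and $t=\beta/T$. For $\beta=\infty$, take $T=\infty$ and any $t\in[t_0,2t_0]$. Let $4k\le L\le e^{10k}$, and define

$$F(z)=-\frac{\log Z(z)}{TL^3},\qquad
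\widetilde F(z)=-\frac1{TL^3}\log\sum_\sigma e^{-TL^3p_\sigma(1/L,z)}.$$

At $T=\infty$ these are interpreted as limits. The function $F$ is concave, with supergradient $m(z)=m^\beta_{u,L}(1/2-z/t)$.

*Approximation.* Put $T_1=\lfloor\eta^{-k/4}\rfloor$. For small $\eta$, Lemma 5.1 applies whenever $4k\le T\le T_1$. Increasing $T$ beyond $T_1$ changes each of $F$ and $\widetilde F$ by at most $(\log3)/T_1$. Thus, for every $4k\le T\le\infty$,

$$
|F(z)-\widetilde F(z)|=O(\eta^{k/4})\le\eta^{1/8}\xi^2\qquad\text{for real }|z-\zeta|\le1/L. \tag{13}
$$

*The crossing.* On the domain of (12), define

$$\ell(s,z)=\log\frac{p_{\mathsf B}'-1/2}{1/2-p_{\mathsf A}'},\qquad
G(s,z)=p_{\mathsf B}-p_{\mathsf A}-\frac{s^3\ell}{T}.$$

Both functions are analytic, and $\ell=O(\eta)$. Equations (10) and (11) give

$$|G(s,z)-(z-\zeta)|\le\eta^k+10\eta|z-\zeta|+O(\eta|s|).$$

By Rouché's theorem, $G(s,\cdot)$ has exactly one zero $z(s)$ in $\Delta_k$, and this zero is simple. It is analytic in $s$, real for real $s$, and satisfies

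$$|z(s)-\zeta|\le2\eta^k+O(\eta|s|). \tag{14}$$

Set $\Theta(s)=1/2-z(s)/t$, so that $|\Theta-1/2|\le1/4$. Put $z_L=z(1/L)$. By (14), $|z_L-\zeta|\le1/(4L)$.

*The order parameter.* Take $s=1/L$ and real $|z-\zeta|\le1/L$. Cauchy's estimate gives $\ell'=O(k\eta)$ there, so $G'\ge1/2$. With $\pi(x)=1/(1+e^x)$, direct differentiation for finite $T$ gives

$$\widetilde F'-\tfrac12=(p'_{\mathsf B}-p'_{\mathsf A})\big[\pi(\ell+TL^3G)-\pi(\ell)\big].$$

Consequently, for an absolute $c_1>0$,

$$
\operatorname{sign}(z_L-z)\big(\widetilde F'(z)-\tfrac12\big)\ge c_1\min\{1,TL^3|z-z_L|\}. \tag{15}
$$

For $T=\infty$ and $z\ne z_L$, the same bound follows from $\widetilde F=\min_\sigma p_\sigma$ and (12).

Let $\xi\le x\le1/(2L)$. Concavity bounds $m(z_L+x)$ above by the secant slope of $F$ on $[z_L+x/2,z_L+x]$. By (13) and (15),

$$
m(z_L+x)\le\frac12-\frac{c_1}2\min\{1,TL^3x\}+\frac{4\eta^{1/8}\xi^2}{x}
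\le\frac12-\frac{c_1}4\min\{1,TL^3x\}.
$$

The last step uses $\xi^2/x\le x\le\min\{1,TL^3x\}$. At $x=1/(2L)$ the minimum equals one, so monotonicity extends the bound to all larger $x$. The estimate at $z_L-x$ is symmetric. Since $\beta=tT$ and $t\ge1$, these bounds give (3).

*The limiting transition.* Keep $t$ fixed, and apply (12)–(14) with $T=\infty$, truncation level $\lfloor L/4\rfloor$ and $L\to\infty$. The number $\zeta$ does not depend on the truncation level. On $[\zeta+1/(2L),\zeta+1/L]$ we have $\widetilde F=p_{\mathsf A}$. The secant bound gives $m(z)\le O(\eta)+o(1)$ for each $z>\zeta$. Similarly, $m(z)\ge1-O(\eta)-o(1)$ for each $z<\zeta$.

Thus $u\in\mathcal C$ and $\theta_u=1/2-\zeta/t$. The remaining assertions follow from $|\zeta|\le5\eta$ and from (14) at $s=0$. $\square$

## 6 Identifying the Interaction from Small Cubes

The *test queries* are the eighteen pairs with $L\in\{2,3\}$ and $\phi\in\{0,1/32,\dots,8/32\}$. Call an interaction *traceless* if each of its four terms is traceless.

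**Lemma 6.1 (Generic identifiability).** *There is a relatively closed null set $\mathcal Z\subset\mathcal U$ with the following property. For each $u\in\mathcal U\setminus\mathcal Z$, there are $\sigma_u>0$ and $\beta_u<\infty$ such that*

$$
\max_{\text{test }(L,\phi)}\big\|[K_{w,L},\rho^\beta_{u,L}(\phi)]\big\|\ge\sigma_u\|w\| \tag{16}
$$

*for all traceless $w$ and all $\beta_u\le\beta\le\infty$.*

*Proof.* Let $a$ be the all-$\mathsf A$ vector. Consider the set $\mathcal O$ of interactions for which, at each test query, $a$ has strictly smaller energy expectation than every unit vector orthogonal to it. This set is open and convex. It contains $\mathcal U$ for small $\lambda$. By eigenvalue interlacing, the test ground states are nondegenerate on $\mathcal O$. Their projectors are therefore real analytic in $u$.

Consider two conditions on $u\in\mathcal O$.

- **(I)** If $w$ is traceless and $K_{w,2}$ commutes with the nine ground projectors at $L=2$, then $K_{w,2}=0$.
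- **(II)** If a sum of traceless Hermitian one-site operators commutes with the nine ground projectors at $L=3$, then the sum is zero.

Each condition is the nonvanishing of a real analytic Gram determinant on $\mathcal O$. It suffices to exhibit one example of each, since both then hold outside a closed null set.

*Spanning ground states.* Let $d_2,\dots,d_p$ be positive, nonconstant affine functions on $[0,1/4]$, where $p\le9$. Add a small $\delta>0$ to the entries adjacent to the diagonal of $\operatorname{diag}(0,d_2,\dots,d_p)$. Normalize the ground vector to have first coordinate one. Its $j$th coordinate is

$$\frac{(-\delta)^{j-1}(1+O(\delta))}{d_2(\phi)\cdots d_j(\phi)}.$$

Remove the powers of $-\delta$ and multiply by $d_2\cdots d_p$. As $\delta\to0$, the coordinates become polynomials in $\phi$ of degrees $p-1,\dots,0$. Hence, for small $\delta$, the ground vectors at the nine test fields span $\mathbb C^p$. They are pairwise nonorthogonal. A Hermitian operator having all of them as eigenvectors is therefore scalar.

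*An example of (II).* Take zero edge terms, and let $h_0$ be $P/2$ plus this tridiagonal perturbation. The resulting interaction lies in $\mathcal O$ and has product ground states. A product vector is an eigenvector of a sum of one-site operators only if each factor is an eigenvector of its own operator. The spanning property now gives (II).

*An example of (I).* Take $h_0=P/2$ and $h_2=h_3=0$. Let $h_1$ be the tridiagonal perturbation on $\mathbb C^9$, with $\mathsf{AA}$ listed first. This interaction lies in $\mathcal O$. The cube of side two splits into four identical dimers, and the nine dimer ground states span $\mathbb C^9$.

Represent the dimer ground state at $\phi=0$ by a $3\times3$ matrix $X$. Its reduced states are $\rho_1=XX^*$ and $\rho_2=X^{\mathsf T}\bar X$. A small change of $h_1$ moves $X$ to any nearby unit vector and preserves the preceding properties. By perturbing a singular value decomposition, we arrange that:

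- $X$ is invertible;
- the six differences between ordered pairs of eigenvalues of $\log\rho_1$ are distinct and nonzero;
- $\log\rho_2$ has no zero off-diagonal entry in the eigenbasis of $\rho_1$.

Decompose the edge terms of $w$ as $\alpha_i\otimes I+I\otimes\alpha_i'+G_i$, where $\alpha_i,\alpha_i'$ are traceless and both partial traces of $G_i$ vanish. Suppose $K_{w,2}$ commutes with the ground projectors. Fix $i\in\{2,3\}$, write $G=G_i$ and $\widetilde X=X\otimes X$, and consider two dimers adjacent in direction $i$.

Project the eigenvector equation onto $X^\perp$ in both dimers. Only the two copies of $G$ joining them survive. Thus $G\widetilde X+\widetilde XG^{\mathsf T}$ has zero projection onto $X^\perp\otimes X^\perp$. This vector lies in $(\mathfrak{sl}_3X)\otimes(\mathfrak{sl}_3X)$, because $X\mathfrak{sl}_3=\mathfrak{sl}_3X$. Projection onto $X^\perp$ is injective on $\mathfrak{sl}_3X$. Therefore

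$$G\widetilde X+\widetilde XG^{\mathsf T}=0. \tag{17}$$

Combining (17) with its adjoint shows that $G$ commutes with $\rho_1\otimes\rho_1$. Transposing (17) first gives the same conclusion for $\rho_2\otimes\rho_2$.

The matrices $b$ for which $G$ commutes with $b\otimes I+I\otimes b$ form a complex Lie algebra. It contains $\log\rho_1$ and $\log\rho_2$. Applying polynomials in $\operatorname{ad}(\log\rho_1)$ to $\log\rho_2$ isolates every off-diagonal matrix unit, so the algebra contains $\mathfrak{sl}_3$. By Schur–Weyl duality, $G$ is a combination of the identity and the swap. Equation (17) then reads $2G\widetilde X=0$, and $G=0$.

Now $K_{w,2}$ is a sum of operators on the four dimers. Each is scalar by the spanning property. Since $K_{w,2}$ is traceless, (I) follows.

*Conclusion.* Let $u$ satisfy both conditions, and suppose a traceless $w$ makes all the commutators vanish at $\beta=\infty$. Condition (I) gives $G_1=G_2=G_3=0$. Condition (II) then gives

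$$w_0+b_1+b_2+b_3=0\qquad\text{for all choices }b_i\in\{\alpha_i,\ \alpha_i',\ \alpha_i+\alpha_i'\},$$

because these are the operators at the 27 sites. It follows that $w=0$. Compactness of the unit sphere gives (16) at $\beta=\infty$. Convergence of the Gibbs states gives it for all large $\beta$, with a smaller constant. $\square$

## 7 The Extrapolation Learner

### 7.1 Stable extrapolation

The weights of Theorem 3.3 amplify measurement errors exponentially. A wider range of sizes gives bounded weights.

**Lemma 7.1 (Bounded weights).** *Let $J=4k^2$ and let $L_0\ge J$ be an integer. Put $L_j=\lceil JL_0/j\rceil$ for $1\le j\le J$. There are rational weights $c_j$, at most $k+1$ of them nonzero, such that*

$$\sum_j|c_j|\le2,\qquad\sum_jc_jq(1/L_j)=q(0)$$

*for every polynomial $q$ of degree at most $k$.*

*Proof.* The rescaled node $L_0/L_j$ lies in $[(j-1)/J,j/J]$. Markov's polynomial inequality on $[0,1]$ states that $\|q'\|_\infty\le2k^2\|q\|_\infty$. Hence $\|q\|_\infty\le2\max_j|q(L_0/L_j)|$. By Hahn–Banach, evaluation at zero is a combination of evaluations at the nodes with absolute coefficient sum at most two. A basic optimal solution of the linear program minimizing this sum is rational and has at most $k+1$ nonzero entries. $\square$

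**Lemma 7.2 (Estimation within the ball).** *For an admissible triple, there is a procedure with $L\le R$ that estimates $\theta_u$ to within $\varepsilon$, with probability at least $29/30$, for every $u\in\mathcal U$. On every input it uses $O(n_*\log^{15}(1/\varepsilon))$ copies and $O(v_*\log^{15}(1/\varepsilon))$ spins.*

*Proof.* Put $k=\lceil\log(1/\varepsilon)\rceil$, $J=4k^2$, $\nu=1/(\beta\varepsilon)$ and

$$L_0=\max\big\{J,\ \lfloor\min\{R/J,\nu^{1/3}\}\rfloor\big\}.$$

Admissibility gives $\beta\ge4t_0k$ and $4k\le L_0\le L_j\le JL_0\le\min\{R,e^{10k}\}$. Thus Proposition 3.4 applies at every node of Lemma 7.1.

Measuring $P$ at a uniformly random site returns a bit with mean $m^\beta_{u,L_j}(\phi)$. If $|\phi-\Theta(1/L_j)|\ge\varepsilon/8$, then by (3) its bias has the correct sign and magnitude $\Omega(b)$, where $b=\min\{1,\beta\varepsilon L_0^3\}$.

For each nonzero weight, bisect $[0,1]$ until the width is at most $\varepsilon/4$. Decide each step by a majority of $O(b^{-2}\log k)$ bits. There are $O(k^2)$ decisions in total. By Hoeffding's inequality, with probability at least $29/30$ all decisions outside the margin $\varepsilon/8$ are right. On this event each interval stays within $\varepsilon/8$ of $\Theta(1/L_j)$, so its final midpoint $\widehat\theta_j$ has error at most $\varepsilon/4$.

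Return $\sum_jc_j\widehat\theta_j$, clipped to $[1/4,3/4]$. By (4), the error is at most $\varepsilon/2+40^{-k}+\xi\le\varepsilon$.

The choice of $L_0$ gives $L_0^3\le J^3+\nu$ and $\nu/L_0^3\le8\max\{1,J^3\nu/R^3\}$. Since $b^{-2}\le1+\nu^2/L_0^6$,

$$N=O(k^3b^{-2})=O(k^3J^6n_*),\qquad
V=O\big(k^3J^3(L_0^3+\nu^2/L_0^3)\big)=O(k^3J^6v_*).\qquad\square$$

This procedure uses single-site measurements. Its classical work consists of counting, rational arithmetic and one linear program of size polynomial in $k$.

### 7.2 Certification

*Proof of Theorem 3.1, parts 2 and 3.* Choose a fallback learner from Section 2.2. Use the first when $\beta\ge512/\varepsilon$ and $R=\infty$, and the second otherwise. Let $W$ bound its spin count.

Let $\mathcal U^+$ consist of the interactions obtained from $\mathcal U$ by adding scalars to the local terms. These additions change neither the states nor the transition, so Lemma 7.2 applies on $\mathcal U^+$.

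The learner runs rounds $j=1,\dots,\lceil\log_2W\rceil$. In round $j$ it estimates the eighteen test states from fresh copies, to operator-norm error $1/j$ and with total failure probability $2^{-j}/30$. The dimensions are fixed, so estimating the matrix entries takes $O(j^3)$ copies. From the rational estimates $\widehat\rho_{L,\phi}$ it forms

$$S_j=\big\{v:\ \|v\|\le1,\ \ \|[H_{v,L}(\phi),\widehat\rho_{L,\phi}]\|\le200/j\ \text{ at every test query}\big\}.$$

It *accepts* if $S_j\subset\mathcal U^+$. This inclusion between semialgebraic sets of fixed dimension is decidable. At the first acceptance it runs the procedure of Lemma 7.2. If no round accepts, it runs the fallback.

For correctness, let $u\in\mathcal C$. Every test Hamiltonian with $\|v\|\le1$ has norm less than $100$, and the true Hamiltonian commutes with the true state. An accurate round therefore has $u\in S_j$, so acceptance implies $u\in\mathcal U^+$. The total failure probability is at most $1/30+1/30$.

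For the cost, let $u\in\mathcal U\setminus\mathcal Z$, and take $\varepsilon_u$ small enough that admissibility implies $\beta\ge\beta_u$. In an accurate round, every $v\in S_j$ satisfies

$$\|[K_{v-u,L},\rho^\beta_{u,L}(\phi)]\|\le400/j.$$

By (16), the traceless part of $v-u$ has norm at most $400/(j\sigma_u)$. Since $\mathcal U$ is open, there is $j_u$ such that every accurate round $j\ge j_u$ accepts. The expected cost of the rounds is therefore $O_u(1)$.

If $\lceil\log_2W\rceil\ge j_u$, the fallback runs with probability at most $1/W$. Otherwise $W\le2^{j_u}$. In both cases it contributes $O_u(1)$ to the expected cost. Decreasing $\varepsilon_u$ absorbs these constants into the bounds of Lemma 7.2.

In the setting of part 3, $W=O(\varepsilon^{-3})$. The rounds and the extrapolation have polylogarithmic cost on every input, which proves that part. $\square$

## 8 Information Bounds for Individual Instances

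### 8.1 Translating the field

*Proof of Theorem 3.1, part 1.* Given $u\in\mathcal U$, form $u'$ by adding $3\varepsilon P$ to $h_0$. Then $H_{u',L}(\phi)=H_{u,L}(\phi-3\varepsilon)$. Hence $u'\in\mathcal C$ and $\theta_{u'}=\theta_u+3\varepsilon$.

Put $v=10\,\mathbb E_u[V]$, which we may assume finite. Abort the learner just before any query that would raise its spin count above $v$. Consider the event that it halts normally with output within $\varepsilon$ of $\theta_u$. This event has probability at least $4/5$ under $u$ and at most $1/10$ under $u'$. The truncated learner must therefore make a query with positive probability, so $v\ge1$. The relative entropy of its two output laws also exceeds one.

For finite $\beta$, the second field derivative of the log-partition function is at most $\beta^2\operatorname{Var}(M_L)\le\beta^2L^6/4$. The relative entropy between the two answers to a query is the Taylor remainder of that function over a step $3\varepsilon$. It is thus at most $\frac98\beta^2\varepsilon^2L^6$.

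The query register is classical. Appending an answer consequently increases the relative entropy of the learner's state by the relative entropy of the answers, averaged under $u$. The learner's own operations cannot increase it. Since $\sum_iL_i^6\le v\min\{v,R^3\}$ on every truncated run,

$$1\le\tfrac98\beta^2\varepsilon^2\,v\min\{v,R^3\}.$$

Together with $v\ge1$, this gives $\mathbb E_u[V]\ge cv_*$.

Truncating instead at $n=10\,\mathbb E_u[N]$ copies gives $n\ge1$ and, for finite $\beta$, $1\le\frac98\beta^2\varepsilon^2nR^6$. This is the copy bound. $\square$

### 8.2 A concealed phase for every diagonal instance

*Proof of Theorem 3.2.* We adapt the construction of [1, Section 4] to the given instance. For a configuration $\omega$, let $S$ be its set of $\mathsf C$ sites, and obtain $\bar\omega$ by replacing each $\mathsf C$ by $\mathsf B$. Here $\partial S$ denotes the edge boundary in $\mathbb Z^3$. It determines $S$, and $|\partial S|\ge6|S|/L$ [1, Lemma 4.1].

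Write $E_u(\omega)$ for the energy at a given field. For $u_\mu$, the replacement lowers the energy by at least $\mu|S|$. At most $7|S|$ local terms are affected. Taking $\lambda\le\mu/28$ gives

$$E_u(\omega)\ge E_u(\bar\omega)+\mu|S|/2. \tag{18}$$

Define a diagonal $u'$ by first giving $\mathsf C$ the same on-site and edge energies as $\mathsf B$. Then lower its on-site energy by $3\varepsilon$, and add $\kappa$ on each edge with exactly one $\mathsf C$ endpoint. We have $\|u'\|\le1$. Including the common boundary term,

$$E_{u'}(\omega)=E_u(\bar\omega)+\kappa|\partial S|-3\varepsilon|S|. \tag{19}$$

On $\mathsf A/\mathsf B$ configurations, each edge energy is a sum of one-site terms and a disagreement penalty of at least $\kappa-2\lambda>0$. Thus, for constants $e_0$ and $\vartheta$,

$$E_u(\bar\omega)=e_0L^3+(\vartheta-\phi)M_L(\omega)+(\text{nonnegative disagreement terms})+O(L^2).$$

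By (18), (19) and $|S|\le M_L(\omega)$, uniform configurations attain both limiting energy densities. These are $e_0+\min\{0,\vartheta-\phi\}$ for $u$ and $e_0+\min\{0,\vartheta-3\varepsilon-\phi\}$ for $u'$. Supergradients of concave functions converge wherever the limit is differentiable. Hence $\theta_u=\vartheta$, and $u'\in\mathcal C$ with $\theta_{u'}=\vartheta-3\varepsilon$.

Let $L\le\kappa/\varepsilon$. Then $3\varepsilon|S|\le\kappa|\partial S|/2$. For fixed $S$, the map $\omega\mapsto\bar\omega$ is injective. By (18) and (19), the probabilities of $S\ne\varnothing$ under $u$ and $u'$ are respectively at most

$$(1+e^{-\mu\beta/2})^{L^3}-1\qquad\text{and}\qquad(1+e^{-\kappa\beta/2})^{6L^3}-1.$$

For $C_0\ge12/\mu$ we have $e^{-\mu\beta/4}\le\varepsilon^3$, and both probabilities are at most $e^{-\mu\beta/4}$. Conditioned on $S=\varnothing$, the states agree. Their trace distance is therefore at most $e^{-\mu\beta/4}$ at every field, and it is zero at $\beta=\infty$.

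Every larger query uses more than $(\kappa/\varepsilon)^3$ spins. Inequality (2) gives

$$\tfrac45\le e^{-\mu\beta/4}\,\mathbb E_u[N]+(\varepsilon/\kappa)^3\,\mathbb E_u[V].$$

Since $N\le V$, the spin bound follows. Under the cap the second term is absent, which gives the copy bound. $\square$

## 9 Discussion

Near the ferromagnet, the two roles of the boundary have different costs. Its displacement of a visible transition can be removed using cubes of logarithmic side. Its ability to conceal a phase forces large cubes on diagonal instances. For almost every nearby quantum interaction, small cubes exclude concealed phases, and the remaining cost (1) is set by thermal rounding.

The result is perturbative. The radius $\lambda$ is small, and $\varepsilon_u$ cannot be uniform near the diagonal instances. The exponent of the logarithm has not been optimized. As in [1], the access model supplies equilibrium states, including those very close to a finite-size crossing.

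Two questions remain. The first is the exact logarithmic cost of a generic instance from ground states. The second concerns transitions at which the boundary strongly favours one of the coexisting phases. There the dominant finite-cube states can contain a macroscopic interface, so the two-phase formula may fail. It is open whether another extrapolation gives (1) for almost every interaction in $\mathcal C$.
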